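# The Computational Blessing of Class Diversity in Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Chen and Du (2023) showed that a minimizer of the pre-training loss transfers well when the classes are diverse, meaning that the last linear layer has a large least singular value. We prove that the same condition makes pre-training *computationally* tractable for nonlinear sequence models. The learner sees only sampled text, makes no queries, and does not know the last layer. A tanh recurrent language model of any width and length is learnable in polynomial time if its weights and its sensitivity through time are bounded and its last layer is bounded and well conditioned. Without diversity, width two is already as hard as learning parity with noise. When the sensitivity is polynomially large, we obtain polynomial time for polynomial and rational networks, and quasi-polynomial time for tanh networks and for a softmax-attention block with feedback. In each case the learned $r$-dimensional representation has transfer learning risk $\varepsilon+O(\sqrt{r/m})$ from $m$ labels. The proof learns an energy on hidden trajectories from single tokens and combines it with a test that turns average accuracy into pointwise accuracy.

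## 1 INTRODUCTION

A language model is pre-trained to predict tokens, and its hidden state is then reused as a representation for other tasks. Zhao et al. (2023) proposed an explanation of why one such task is enough. The vocabulary is much larger than the embedding dimension, so the class vectors in the last layer can span the embedding space. They measure this *diversity of classes* by the least eigenvalue $\tilde\nu$ of the layer's Gram matrix, and they bound the downstream risk of the empirical risk minimizer in terms of $\tilde\nu$.

That explanation begins after the minimizer has been found. For sequence models, finding it is a serious obstacle. A recurrent network run for $T$ steps has depth $T$, while distribution-free kernel algorithms for neural networks handle only constant depth. Even linear recurrences of width two are believed to be unlearnable in polynomial time from samples, and the recent guarantee for them requires queries to the true logits (Golowich et al., 2025b).

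We ask whether class diversity removes this obstacle too. When the classes are diverse, each token is a noisy measurement of the *entire* hidden state, so ordinary text supervises every layer of the unrolled network. This suggests learning one position at a time. However, a long prefix is typically seen only once, and it comes with a single token. Fitting each position on estimates of the earlier states can multiply the error by a constant per step, which leads to a cost exponential in $T$.

We show that this growth can be avoided. Our contributions are as follows.

First, we prove a general learning theorem. It applies when each neuron is a ratio of two kernel functions of the earlier states and the gradients through time do not explode. It needs no mixing, no forgetting of the past, and no lower bound on the covariance of the states. We instantiate it for polynomial, rational and tanh networks and for softmax attention. To our knowledge, these are the first efficient algorithms for such language models that use only independent text samples.

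Second, we show that diversity is responsible for the gain. For one family of tanh networks, $O(T)$ texts suffice statistically whatever the value of $\tilde\nu$. Under the noisy parity assumption, a polynomial-time learner needs more than $1/(T\tilde\nu)$ texts.

Third, we develop two tools. One learns a quadratic energy on trajectories by splicing real prefixes with simulated continuations. The other certifies accuracy on individual inputs without multiplying the approximation error of the features by their dimension.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the main theorem, proves the two tools, and gives the applications and the lower bound. Section 5 lists limitations and open questions. The remaining proofs are in Appendix A.

## 2 RELATED WORK

Diversity was introduced as a statistical condition for multi-task pre-training (Du et al., 2021; Tripuraneni et al., 2020) and carried over to one multi-class task by Zhao et al. (2023). For neural representations, these papers assume exact empirical risk minimization. A similar condition makes softmax representations identifiable up to linear maps (Roeder et al., 2021), and robustly so when probabilities are bounded below (Nielsen et al., 2026). Those results do not show how to find a good model.

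The closest algorithmic work uses queries. Golowich et al. (2025b) learn softmax models with linear recurrences from logit queries. They allow misspecification and need no diversity. Liu and Moitra (2025) learn low-rank distributions from conditional samples. Both papers solve a convex program at prediction time to control error growth, and we borrow this idea. From independent samples, hidden Markov models can be learned under full-rank conditions (Mossel and Roch, 2005; Hsu et al., 2012). These methods rely on linearity in the probabilities. Efficient learning from complete autoregressive trajectories is known for generators without a hidden state (Joshi et al., 2025; Doron-Arad et al., 2026).

For nonlinear recurrent networks, earlier guarantees assume observed states (Oymak, 2019), a known input score function (Sedghi and Anandkumar, 2016), or targets that are sums of shallow functions (Allen-Zhu and Li, 2019). Globally contractive networks can be truncated to a short window (Miller and Hardt, 2019), whereas ours may remember their first token forever. Kernel methods learn networks of constant depth and bounded weights (Shalev-Shwartz et al., 2011; Zhang et al., 2016; Goel and Klivans, 2019). We use their type of kernel for a single step.

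Our tools also have precedents. The energy update modifies the structured perceptron (Collins, 2002) for targets that are never observed. Splicing is related to instrumental regression for dynamical systems (Hefny et al., 2015), and we linearize the softmax by a one-step bias correction (see Chernozhukov et al., 2018). Abstaining at high ridge leverage follows Li et al. (2008) and Alaoui and Mahoney (2015). The lower bound adapts the parity construction of Kearns et al. (1994), which Golowich et al. (2025a) use for linear recurrences.

## 3 PRELIMINARIES

### 3.1 Notations and Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm, $\mathbf e_a$ for a standard basis vector, and $\mathrm{sm}$ for the softmax. Running time counts operations on real numbers. We treat exponentials, logarithms, eigendecompositions, and convex quadratic programs with linear and ball constraints as exact polynomial-time primitives.

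**Problem setup.** A text consists of a prompt $\omega$ and tokens $x_1,\dots,x_T\in[k]$. The prompt has an arbitrary unknown distribution on the unit ball of $\mathbb R^d$ and may be absent. We put $x_0=1$ and $x_{<t}=(\omega,x_1,\dots,x_{t-1})$.

**Assumption 3.1 (Realizability).** For unknown smooth maps $F_t$ and an unknown $\alpha\in\mathbb R^{r\times k}$, texts are drawn from the distribution $\mathbb P$ given by
$$h_t=F_t(h_1,\dots,h_{t-1};x_{<t})\in\mathbb R^r,\qquad z_t=\alpha^\top h_t,\qquad x_t\sim p_t=\mathrm{sm}(z_t).$$
A downstream example is a prefix $x_{<T}$ drawn from $\mathbb P$, with a label drawn from $\mathrm{sm}(\beta^\top h_T)$. The columns of $\alpha$ have norm at most $c_1$. For every text, $\|h_t\|\le1$, $\|z_t\|_\infty\le c_2$ and $\|\beta^\top h_T\|\le c_3$.

The bound on $h_t$ fixes a scale. Translating all columns of $\alpha$ does not change $\mathbb P$, so we take $\alpha\mathbf 1=0$.

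The *pre-training risk* of predictors $\hat z_t(x_{<t})$ is their excess cross-entropy, $\sum_t\mathbb E\,\mathrm{KL}(p_t\,\|\,\mathrm{sm}(\hat z_t))$. The *transfer learning risk* is the excess cross-entropy on the downstream label.

### 3.2 Diversity and Sensitivity

**Assumption 3.2 (Class Diversity; Zhao et al., 2023).** $\tilde\nu=\lambda_{\min}(\alpha\alpha^\top)>0$.

The learner knows a bound $Z\ge\|\alpha\|$, and we may take $c_1\le Z$. We call $\kappa=Z/\sqrt{\tilde\nu}$ the condition number. For example, for $k\ge 4r$ independent Gaussian class vectors, $\|\alpha\|/\sqrt{\tilde\nu}=O(1)$ with high probability. Define
$$y_t=z_t/Z,\qquad H=Z(\alpha\alpha^\top)^{-1}\alpha .$$
Then $\|y_t\|\le1$, $\|H\|=\kappa$ and $h_t=Hy_t$. Diversity therefore turns the recursion on hidden states into a recursion on logits.

**Definition 3.3 (Sensitivity).** Let $dh_t/dh_s$ be the derivative computed by backpropagation through time:
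$$\frac{dh_s}{dh_s}=I,\qquad \frac{dh_t}{dh_s}=\sum_{s\le j<t}\frac{\partial F_t}{\partial h_j}\frac{dh_j}{dh_s}.$$
The sensitivity $S$ is the supremum of $\sum_{s\le t}\|dh_t/dh_s\|$ over all texts and all $t$.

Sensitivity concerns only infinitesimal changes of the true trajectory. It does not limit memory: the networks of Section 4.6 have $S\le8$ and compute parities of the whole text.

Throughout, the *problem size* $N\ge2$ is a known upper bound on $T$, $k$, $d$, $Z$, $1/\tilde\nu$, $S$, $e^{c_2}$, $\|\beta\|_F$ and $1/\varepsilon$, where $\varepsilon\in(0,1)$ is the target accuracy.

### 3.3 Model Complexities

We measure the complexity of one step of the network.

**Definition 3.4 (Features and Approximate Dimension).** A feature map is a known family $\psi_t(v_1,\dots,v_{t-1};x_{<t})$ of vectors in a Hilbert space, where each $v_s$ ranges over the unit ball of $\mathbb R^k$. We require that $\psi_t$ is twice continuously differentiable in $v$, that $\|\psi_t\|\le2$, and that its first coordinate is $1$. Inner products among the values and first partial derivatives of $\psi_t$ must be computable in polynomial time.

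The *approximate dimension* $D(\gamma)$ is the least positive integer such that, for every $t$, all values of $\psi_t$ lie within distance $\gamma$ of a subspace of at most that dimension.

## 4 MAIN RESULTS

Section 4.1 gives the general guarantee, and Section 4.2 derives its downstream consequence. Section 4.3 explains the algorithm. Sections 4.4 and 4.5 treat concrete networks, and Section 4.6 gives the lower bound.

### 4.1 Main Theorem

**Assumption 4.1 (Regularity Conditions).** For known numbers $B\ge2$ and $1\le K\le B$, the following hold.

- For all texts and all $v_1,\dots,v_{t-1}$ in the unit ball,
$$F_t(Hv_1,\dots,Hv_{t-1};x_{<t})_i=\frac{(A\psi_t)_i}{\langle q_i,\psi_t\rangle},\qquad \langle q_i,\psi_t\rangle\ge1,\qquad i\in[r].$$
The operator $A$ and the vectors $q_i$ are unknown and may depend on $(t,x_{t-1})$. They satisfy $\|A\|\le B$ and $\|q_i\|\le K$.
- The numbers $\kappa,S,c_1,e^{c_2}$ and the operator norms of the first two derivatives of $\psi_t$ are at most $B$.
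- Either $T\le B$, or the model is *recurrent*, meaning that $F_t$ and $\psi_t$ depend on earlier states only through the last one.

A recurrent model can have $B=O(1)$ while its width, vocabulary and length all grow.

**Theorem 4.2.** Suppose Assumptions 3.1, 3.2 and 4.1 hold. Let $D\ge D(B^{-C})$ be known, where $C$ is a universal constant. There is an algorithm that uses
$$(NBD)^{O(K)}$$
independent texts and time. It returns predictors $\hat z_t(x_{<t})$ and an acceptance test, both of which can be evaluated within the same time bound. With probability at least $1-\varepsilon$:

1. $\sum_t\mathbb E\|\hat z_t-z_t\|^2\le\varepsilon$, and the pre-training risk is at most $\varepsilon$.
2. A fresh text is accepted with probability at least $1-\varepsilon$, and **every** accepted text satisfies $\max_t\|\hat z_t-z_t\|_\infty\le1/B$.

Only the complexity of a single step appears in the bound. The complexity of the $T$-fold composition plays no role. The accuracy guarantee in part 2 also covers accepted texts drawn from any other distribution.

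### 4.2 Transfer to Downstream Classification

**Theorem 4.3.** Under the same assumptions and with the same resources, one can compute a representation $\hat h(x_{<T})\in\mathbb R^r$ for which the following holds with probability at least $1-\varepsilon$. For every downstream task as in Assumption 3.1, one pass of stochastic gradient descent (SGD) over $m$ labeled examples gives a linear classifier on $\hat h$ with expected transfer learning risk at most
$$\varepsilon+(c_3+1)\sqrt{2r/m}.$$

The number of labels does not depend on the length, the vocabulary, the diversity or the complexity of the network. All of these are paid for with unlabeled text.

### 4.3 Why Do the Errors Not Compound?

Suppose the logits before position $t$ are known to root-mean-square error $\delta$. Logistic regression then gives a rough estimate of the next logits, with error $B^{O(1)}\delta$. We must reduce this error to $\delta$.

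To do so, we linearize the network's equations around the estimated trajectory. They become $\Theta\Phi(u)\approx0$, where $u$ is the correction to the trajectory, $\Phi$ is a known affine map, and $\Theta$ is unknown. The true correction nearly minimizes the energy $\|\Theta\Phi(u)\|^2$. The next lemma gives an update direction for learning such an energy.

**Lemma 4.4 (Learning an Energy).** Let $\Phi$ be a bounded random affine map from a Euclidean space to a Hilbert space. Let $u^\star$ be a random vector with $\|u^\star\|\le1$, and put $\Phi^\star=\Phi(u^\star)$. For a positive semidefinite operator $X$, let $u_X$ be the least-norm minimizer of $\langle\Phi(u),X\Phi(u)\rangle$ over $\|u\|\le1$, and put $\Phi_X=\Phi(u_X)$. Define
$$G(X)=\mathbb E\big[\Phi^\star\Phi_X^\top+\Phi_X\Phi^{\star\top}-\Phi_X\Phi_X^\top\big].$$
Then every finite-rank operator $\Theta$ satisfies
$$\langle G(X),\,X-\Theta^\top\Theta\rangle\ \ge\ \mathbb E\|\Theta(\Phi_X-\Phi^\star)\|^2-\mathbb E\|\Theta\Phi^\star\|^2 .$$

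*Proof.* First-order optimality of $u_X$ gives $\langle\Phi^\star-\Phi_X,X\Phi_X\rangle\ge0$. Hence
$$\langle G(X),X\rangle=\mathbb E\big[2\langle\Phi^\star-\Phi_X,X\Phi_X\rangle+\langle\Phi_X,X\Phi_X\rangle\big]\ge0 .$$
Completing the square gives $\langle G(X),\Theta^\top\Theta\rangle=\mathbb E\|\Theta\Phi^\star\|^2-\mathbb E\|\Theta(\Phi_X-\Phi^\star)\|^2$. Subtracting proves the claim. ∎

The operator $G(X)$ is affine in the unobserved $u^\star$, so a single token per position is enough to estimate it. However, $\Phi_X$ depends on the same tokens that serve as measurements. We remove this dependence by holding out a real token and replacing it, and everything after it, by a simulated continuation.

Linearization leaves a quadratic remainder. A mean-square bound does not make this remainder negligible, since the error may be concentrated on a few texts. Those texts could then corrupt more texts at each later position. The second lemma lets us discard them.

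**Lemma 4.5 (Certification).** Let $\Phi$ be a random vector that always lies within distance $\gamma>0$ of a fixed subspace of dimension $D'$. Suppose $\mathbb E\|\Theta\Phi\|^2\le\sigma^2$ for an unknown operator $\Theta$. Draw $n=\lceil4D'/\rho^2\rceil$ independent copies $\Phi_i$, and accept a vector $\varphi$ if
$$\varphi^\top\Lambda^{-1}\varphi\le1,\qquad \Lambda=\sum_i\Phi_i\Phi_i^\top+4\gamma^2I .$$
With probability at least $1-2\rho$, a fresh copy is rejected with probability at most $\rho$, and every accepted $\varphi$ satisfies
$$\|\Theta\varphi\|^2\le n\sigma^2/\rho+4\gamma^2\|\Theta\|^2 .$$

*Proof.* An accepted vector satisfies
$$\|\Theta\varphi\|^2\le\|\Theta\Lambda\Theta^\top\|\le\sum_i\|\Theta\Phi_i\|^2+4\gamma^2\|\Theta\|^2 .$$
By Markov's inequality, the sum is at most $n\sigma^2/\rho$ with probability at least $1-\rho$.

Now take $n+1$ copies. Let $\mathcal R$ index those rejected by the test built from the other $n$, and put $\Sigma=\sum_{i\in\mathcal R}\Phi_i\Phi_i^\top$. Deleting the copies outside $\mathcal R$ can only increase the scores. The Sherman–Morrison formula therefore gives $\Phi_i^\top(\Sigma+4\gamma^2I)^{-1}\Phi_i>1/2$ for every $i\in\mathcal R$.

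The eigenvalues of $\Sigma$ after the first $D'$ sum to at most $|\mathcal R|\gamma^2$. Thus
$$|\mathcal R|/2\le\operatorname{tr}\big(\Sigma(\Sigma+4\gamma^2I)^{-1}\big)\le D'+|\mathcal R|/4,$$
and $|\mathcal R|\le4D'$. By exchangeability, the expected rejection probability is at most $4D'/(n+1)\le\rho^2$. Markov's inequality completes the proof. ∎

The dimension multiplies $\sigma$ but not $\gamma$. We can therefore fix a coarse $\gamma$, which determines $D'$, and only afterwards choose the statistical accuracy. This is what allows non-polynomial activations.

### 4.4 Polynomial and Rational Representations

Write $\bar h_{t-1}=(h_{t-1},\omega,1)$, with $h_0=0$. In all the networks below, every weight may depend on the position $t$ and the current token $x_{t-1}$. Shared weights with token embeddings are a special case.

**Theorem 4.6.** Under Assumptions 3.1 and 3.2, the risk bounds of Theorems 4.2 and 4.3 are achieved with the following time and sample size.

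1. If each $F_t$ is a polynomial of degree $\ell\ge1$ in all earlier states, the one-hot encodings of all earlier tokens, and the prompt, with coefficients bounded by $N$, then $N^{O(\ell)}$ suffices.
2. If $h_t=\sigma(W\bar h_{t-1})$ for a fixed rational function $\sigma$ without real poles, and $\kappa$ and the row norms of $W$ are at most $L$, then $N^{O_{\sigma,L}(1)}$ suffices.

Part 1 includes multiplicative gates and linear attention over earlier hidden states. Its cost is polynomial in $T$, $S$, $1/\tilde\nu$ and the size of the weights, although the unrolled network can have degree exponential in $T$.

### 4.5 Deep Neural Network Representations

Consider a tanh recurrent network whose states have norm at most $R$. After dividing the states by $R$, it takes the form
$$h_t=R^{-1}\tanh(R\,W\bar h_{t-1}).\tag{1}$$

**Theorem 4.7.** Suppose Assumptions 3.1 and 3.2 hold for (1), with $\kappa\le L$ and with all rows of $W$ of norm at most $L/R$. Let $\bar S\ge2$ bound $S$, $\|W\|$, $c_1$ and $e^{c_2}$. Then the risk bounds of Theorems 4.2 and 4.3 are achieved with time and sample size
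$$N^{O_L(1)}\,(k+d)^{O_L(\log\bar S)} .$$
For constant $L$, this is polynomial when $\bar S=O(1)$ and quasi-polynomial when $\bar S$ is polynomial.

With $R=O(1)$, the weight conditions ask only for a bounded spectral norm. With $R=\sqrt r$, they cover dense networks in the mean-field scaling, where recurrent weights have order $1/r$. If the weights ignore the tokens, the theorem learns a depth-$T$ tanh network on an arbitrary input distribution from one sampled label per layer.

Next consider a Transformer block that attends to its own earlier outputs, in the spirit of Fan et al. (2020):
$$h_t=W_0\bar h_{t-1}+W_2\,\mathrm{GELU}(W_1\bar h_{t-1})+\frac{\sum_{s=0}^{t-1}\exp(h_{t-1}^\top W_3h_s)\,W_4h_s}{\sum_{s=0}^{t-1}\exp(h_{t-1}^\top W_3h_s)} .\tag{2}$$

**Theorem 4.8.** Suppose Assumptions 3.1 and 3.2 hold for (2), and all weight matrices have dimensions and entries bounded by $N$. If $\kappa$, $\|W_3\|_F$ and the row norms of $W_1$ are at most $L$, then the same risk bounds are achieved with time and sample size $N^{O_L(\log(k+d))}$.

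### 4.6 Hardness Without Diversity

In learning parity with noise (LPN), one observes uniform vectors $b\in\{\pm1\}^{T-1}$ with labels $\prod_{j\in\mathcal J}b_j$, each flipped with probability $1/(1+e)$. The goal is to find $\mathcal J$. The problem is widely believed to require superpolynomial time (see Blum et al., 2003).

**Theorem 4.9.** Fix $\lambda=\lambda(T)\in[0,1]$. There is a family of networks of the form (1), with a binary downstream task and
$$k=4,\quad r=2,\quad R=1,\quad \|W\|\le2,\quad S\le8,\quad c_1\le\sqrt2,\quad \tilde\nu=4\lambda^2,$$
that has the following properties.

1. Exhaustive search identifies the network from $O(T)$ texts with probability at least $2/3$.
2. Suppose a $\mathrm{poly}(T)$-time algorithm uses $n\ge1$ examples in total, labeled or unlabeled, where $nT\tilde\nu\le1$. Suppose that on every member of the family, with probability at least $2/3$, it outputs a polynomial-time predictor whose pre-training risk or transfer learning risk is at most $1/200$. Then LPN can be solved in randomized polynomial time.

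At $\lambda=1$, Theorem 4.7 learns this family in polynomial time. At $\lambda=0$, the same hidden dynamics are as hard as LPN. Only the last layer differs between the two cases.

## 5 CONCLUSION AND FUTURE WORK

Class diversity can decide whether pre-training is computationally feasible. With diverse classes, sampled tokens provide enough supervision to learn nonlinear recurrences of unbounded depth and to extract a representation that transfers.

**Future work.** First, our algorithm has a large polynomial exponent, and its output is not a network of the original architecture. Whether gradient descent on the cross-entropy has a similar guarantee is open.

Second, for non-polynomial activations the exponent grows with the weight bound and the condition number. For tanh networks with polynomial sensitivity, and for softmax attention, we obtain only quasi-polynomial time.

Finally, we assume realizability, inverse-polynomial token probabilities, and a last layer that reads the entire state. It would be interesting to treat stacked models whose lower layers are not read directly, and masked prediction, where only some positions have labels.

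## References

A. El Alaoui and M. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.

Z. Allen-Zhu and Y. Li (2019). Can SGD learn recurrent neural networks with provable generalization? *NeurIPS*.

A. Blum, A. Kalai and H. Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.

M. Collins (2002). Discriminative training methods for hidden Markov models. *EMNLP*.

I. Doron-Arad, I. Mehalel and E. Mossel (2026). Stochastic autoregressive learning. arXiv:2608.07224.

S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei (2021). Few-shot learning via learning the representation, provably. *ICLR*.

A. Fan, T. Lavril, E. Grave, A. Joulin and S. Sukhbaatar (2020). Addressing some limitations of Transformers with feedback memory. arXiv preprint.

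S. Goel and A. Klivans (2019). Learning neural networks with two nonlinear layers in polynomial time. *COLT*.

N. Golowich, A. Liu and A. Shetty (2025a). Sequences of logits reveal the low rank structure of language models. arXiv preprint.

N. Golowich, A. Liu and A. Shetty (2025b). Provably learning from modern language models via low logit rank. arXiv:2512.09892.

A. Hefny, C. Downey and G. Gordon (2015). Supervised learning for dynamical system learning. *NeurIPS*.

D. Hsu, S. Kakade and T. Zhang (2012). A spectral algorithm for learning hidden Markov models. *JCSS*.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro (2025). A theory of learning with autoregressive chain of thought. *COLT*.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie (1994). On the learnability of discrete distributions. *STOC*.

L. Li, M. Littman and T. Walsh (2008). Knows what it knows: a framework for self-aware learning. *ICML*.

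A. Liu and A. Moitra (2025). Model stealing for any low-rank language model. *STOC*.

J. Miller and M. Hardt (2019). Stable recurrent models. *ICLR*.

E. Mossel and S. Roch (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.

B. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz (2026). Logit distance bounds representational similarity. arXiv:2602.15438.

S. Oymak (2019). Stochastic gradient descent learns state equations with nonlinear activations. *COLT*.

G. Roeder, L. Metz and D. Kingma (2021). On linear identifiability of learned representations. *ICML*.

H. Sedghi and A. Anandkumar (2016). Training input-output recurrent neural networks through spectral methods. arXiv preprint.

S. Shalev-Shwartz, O. Shamir and K. Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*.

N. Tripuraneni, M. Jordan and C. Jin (2020). On the theory of transfer learning: the importance of task diversity. *NeurIPS*.

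Y. Zhang, J. Lee and M. Jordan (2016). $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*.

Y. Zhao, J. Chen and S. Du (2023). Blessing of class diversity in pre-training. *AISTATS*. arXiv:2209.03447.

M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A TECHNICAL PROOFS

We use the following standard bound for online gradient descent (Zinkevich, 2003).

**Lemma A.1.** Let $\mathcal C$ be a closed convex subset of a Hilbert space that contains $0$ and lies in the ball of radius $R_1$ about $0$. Starting from $X_1=0$, let
$$X_{i+1}=\mathrm{proj}_{\mathcal C}\Big(X_i-\frac{R_1}{R_2\sqrt n}\hat G_i\Big),$$
where $\|\hat G_i\|\le R_2$ and $\hat G_i$ has conditional mean $G_i$ given the past. For fixed $X^\star\in\mathcal C$, with probability at least $1-\rho$,
$$\frac1n\sum_{i=1}^n\langle G_i,X_i-X^\star\rangle\le\frac{R_1R_2\big(1+4\sqrt{2\log(1/\rho)}\big)}{\sqrt n}.$$

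*Proof.* Expanding $\|X_{i+1}-X^\star\|^2$ and telescoping gives $\sum_i\langle\hat G_i,X_i-X^\star\rangle\le R_1R_2\sqrt n$. The terms $\langle G_i-\hat G_i,X_i-X^\star\rangle$ are martingale differences bounded by $4R_1R_2$. Apply Azuma's inequality. ∎

### A.1 Proofs for Section 4.1

**Parameters.** We may assume that $B$ is an integer exceeding a large universal constant and that $N\ge B$. This affects only the constants in the theorem. Set
$$\theta=B^{-C_0},\qquad D\ge D(B^{-C}),\qquad \delta=N^{-C_1}D^{-1/2},\qquad \rho=N^{-6},$$
where the large universal constants $C_0,C,C_1$ are chosen in this order.

We write $a\lesssim b$ for $a\le B^{O(1)}b$, with a universal exponent that does not depend on these three constants. In particular, $\lesssim$ hides no dependence on $N$ or $D$. Each of the finitely many bounds of the form $a\lesssim\theta$ below implies $a\le1/B$ once $C_0$ is large.

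**The network in logit coordinates.** Let $\Pi=\alpha^\top H/Z$, the orthogonal projection onto the range of $\alpha^\top$. Each $y_t$ lies in the known convex set
$$\mathcal Y=\{v\in\mathbb R^k:\ \mathbf 1^\top v=0,\ \|v\|\le1,\ Z\|v\|_\infty\le c_2\}.$$
For a trajectory $v=(v_1,v_2,\dots)$, and suppressing the text from the notation, define
$$f_t(v)=Z^{-1}\alpha^\top F_t(Hv_1,\dots,Hv_{t-1}),$$
$$g_t(v)=\Big(\big(\langle q_i,\psi_t\rangle(Hv_t)_i-(A\psi_t)_i\big)_{i\le r},\ \ (I-\Pi)v_t\Big).$$
The true trajectory satisfies $y_t=f_t(y)$ and $g_t(y)=0$.

We have $g_t(v)=M_t(v)(v_t-f_t(v))$, where $M_t$ stacks $\mathrm{diag}(\langle q_i,\psi_t\rangle)H$ on top of $I-\Pi$. Since $\|\Pi u\|\le\|Hu\|$ and the denominators are at least $1$, we have $\|M_tu\|\ge\|u\|$ for all $u$. Writing $\partial$ for the derivative in $v$, it follows that
$$\|v_t-f_t(v)\|\le\|g_t(v)\|,\qquad \|\Delta_t-\partial f_t(y)\Delta\|\le\|\partial g_t(y)\Delta\|\quad\text{for all }\Delta.\tag{3}$$

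The function $g_t$ is linear in the known features
$$\Psi_t(v)=\mathbf e_{x_{t-1}}\otimes\psi_t(v)\otimes(1,v_t).$$
Precisely, $\Theta_t\Psi_t(v)=\mathbf e_{x_{t-1}}\otimes g_t(v)$ for an operator $\Theta_t$ that is block diagonal in the token and has rank at most $2k^2$. Moreover $\|\Theta_t\|\lesssim1$. Indeed, the rows $q_i\otimes\mathbf e_i$ are orthogonal, so the product term has norm at most $K\kappa$. The other two terms have norms at most $B$ and $1$.

The functions $f_t,g_t,\Psi_t$ and their first two derivatives have norms $\lesssim1$. For $f_t$, this holds because each term in the quotient rule is a vector of bounded Euclidean norm multiplied coordinatewise by bounded scalars. Each of these functions depends on at most $B$ of the blocks $v_s$.

Put $\Gamma_{t,t}=I$ and $\Gamma_{t,s}=Z^{-1}\alpha^\top(dh_t/dh_s)H$ for $s<t$. Since $H\alpha^\top=ZI$, induction on $t$ shows that
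$$\xi_s=\Delta_s-\partial f_s(y)\Delta\ \text{ for all } s\le t\quad\Longrightarrow\quad \Delta_t=\sum_{s\le t}\Gamma_{t,s}\xi_s .\tag{4}$$
Also $\sum_s\|\Gamma_{t,s}\|\le1+\kappa S\lesssim1$.

In a recurrent model, $dh_t/dh_s=(dh_t/dh_j)(dh_j/dh_s)$ for every $s\le j\le t$. Averaging over $j$ gives $\|dh_t/dh_s\|\le S^2/(t-s+1)$. The derivative across $2B^2$ steps therefore has norm at most $1/2$. Multiplying $B$ such factors gives, for large $B$,
$$\|\Gamma_{t,\,t-2B^3}\|\le B\,2^{-B}\le\theta.\tag{5}$$

Say that $v$ is *certified at $s$* if $\|g_s(v)\|\le\theta$ and $Z\|(I-\Pi)v_s\|\le\theta$.

**Lemma A.2.** If $v_1,\dots,v_t\in\mathcal Y$ and $v$ is certified at every $s\le t$, then $\|v_s-y_s\|\lesssim\theta$ and $Z\|v_s-y_s\|_\infty\lesssim\theta$ for all $s\le t$.

*Proof.* Put $\Delta=v-y$. By (3) and Taylor's theorem,
$$\|\Delta_s-\partial f_s(y)\Delta\|\lesssim\theta+\max_{j<s}\|\Delta_j\|^2 .$$
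By (4), $\|\Delta_s\|\le B'(\theta+\max_{j<s}\|\Delta_j\|^2)$ for some $B'=B^{O(1)}$. If $4B'^2\theta\le1$, induction gives $\|\Delta_s\|\le2B'\theta$.

Finally, $Z\Delta_s=\alpha^\top H\Delta_s+Z(I-\Pi)v_s$, so $Z\|\Delta_s\|_\infty\le c_1\kappa\|\Delta_s\|+\theta$. ∎

**The invariant.** The algorithm has $T$ stages and uses fresh texts in every step. Stage $s$ constructs a predictor $\hat y_s(x_{<s})\in\mathcal Y$, defined on all prefixes. It also constructs an event $\mathcal A_s\subseteq\mathcal A_{s-1}$ determined by $x_{<s}$, where $\mathcal A_0$ contains all texts. We maintain three properties:

- **(I1)** $\mathbb E\big[1_{\mathcal A_s}\|\hat y_s-y_s\|^2\big]\le\delta^2$.
- **(I2)** For every text in $\mathcal A_s$, the trajectory $\hat y$ is certified at $s$.
- **(I3)** $\mathbb P(\mathcal A_{s-1}\setminus\mathcal A_s)\le4\rho$.

Assume they hold for all $s<t$. Stage $t$ has four steps.

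**Step 1: a rough predictor.** We construct $\tilde y_t\in\mathcal Y$ such that, with probability at least $1-\rho$,
$$\mathbb E\big[1_{\mathcal A_{t-1}}\|\tilde y_t-y_t\|^2\big]\lesssim\delta^2.\tag{6}$$

The denominators lie in $[1,2K]$, so
$$\frac{(A\psi_t)_i}{\langle q_i,\psi_t\rangle}=\frac{(A\psi_t)_i}{2K}\sum_{j\ge0}\Big(1-\frac{\langle q_i,\psi_t\rangle}{2K}\Big)^j .$$
Keeping the first $\ell=\lceil2K\log(2B/\delta)\rceil$ terms changes the vector by at most $2Be^{-\ell/2K}\le\delta$.

Because $\psi_t$ has a constant coordinate, the truncated sum is linear in $\psi_t^{\otimes\ell}$, with coefficient norm at most $B2^\ell$ for each neuron. Let $\varphi=\mathbf e_{x_{t-1}}\otimes\psi_t(\hat y)^{\otimes\ell}$, so that $\|\varphi\|\le2^\ell$. There is then an operator $V^\star$ with
$$\|V^\star\|_F\le N^{O(1)}2^\ell,\qquad \|V^\star\varphi-Zf_t(\hat y)\|\le Z\delta .$$

On $\mathcal A_{t-1}$, Lemma A.2 gives
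$$\|V^\star\varphi-z_t\|_\infty\le Z\delta+c_1\kappa\|f_t(\hat y)-f_t(y)\|\le1 .$$
On the segment between these two logit vectors, the Hessian of the log-partition function is at most $e^{2c_2+2}I/k$. Together with (I1) and the Lipschitz bound on $f_t$, this gives
$$\mathbb E\big[1_{\mathcal A_{t-1}}\mathrm{KL}(p_t\,\|\,\mathrm{sm}(V^\star\varphi))\big]\lesssim Z^2\delta^2/k .\tag{7}$$

Apply Lemma A.1 to the convex loss $V\mapsto-1_{\mathcal A_{t-1}}\log\mathrm{sm}(V\varphi)_{x_t}$. After $(N/\delta)^{O(K)}$ iterations, the average iterate $\bar V$ also satisfies (7). Set
$$\tilde y_t=\mathrm{proj}_{\mathcal Y}\Big(Z^{-1}\log\max\{\mathrm{sm}(\bar V\varphi),\,e^{-2c_2}/k\}\Big),$$
where the logarithm and maximum act coordinatewise. The same formula applied to $p_t$ returns $y_t$.

The map $a\mapsto\log\max\{a^2,e^{-2c_2}/k\}$ is $2e^{c_2}\sqrt k$-Lipschitz, and $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$. Hence (7) for $\bar V$ implies (6).

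**Step 2: certifying the rough predictor.** Let $\tilde y=(\hat y_1,\dots,\hat y_{t-1},\tilde y_t)$. Apply Lemma 4.5 twice, with the following choices.

| Random vector | Operator | $\gamma$ | $D'$ |
|---|---|---|---|
| $1_{\mathcal A_{t-1}}\Psi_t(\tilde y)$ | $\Theta_t$ | $2B^{-C}$ | $k(k+1)D$ |
| $1_{\mathcal A_{t-1}}\tilde y_t$ | $Z(I-\Pi)$ | $\theta/(3N)$ | $k$ |

For large $C$, the term $4\gamma^2\|\Theta\|^2$ is at most $\theta^2/2$ in both cases. Since $g_t(y)=0$ and $(I-\Pi)y_t=0$, (I1) and (6) give $\sigma^2\le N^{O(1)}\delta^2$ in both cases. Thus $n\sigma^2/\rho\le N^{O(1)}D\delta^2\le\theta^2/2$ for large $C_1$.

Let $\mathcal A'$ be the part of $\mathcal A_{t-1}$ on which both tests accept. With probability at least $1-4\rho$, we have $\mathbb P(\mathcal A_{t-1}\setminus\mathcal A')\le2\rho$, and $\tilde y$ is certified at every $s\le t$ on $\mathcal A'$.

Put $\eta=y-\tilde y$. Lemma A.2 gives
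$$\|\eta_s\|\lesssim\theta,\qquad Z\|\eta_s\|_\infty\lesssim\theta\qquad\text{on }\mathcal A',\text{ for all }s\le t.\tag{8}$$

**Step 3: reducing the error.** Let $t_0=\max\{1,t-2B^3\}$ and $\mathcal I=\{t_0,\dots,t\}$. If $t_0>1$, then $T>B$ and the model is recurrent. We seek a correction $u=(u_s)_{s\in\mathcal I}$ to $\tilde y$, extended by zero outside $\mathcal I$. Define the known affine map
$$\Phi(u)=\Phi_0+\sum_{s\in\mathcal I}\dot\Phi_su_s=1_{\mathcal A'}\,\big(\Psi_j(\tilde y)+\partial\Psi_j(\tilde y)u\big)_{j\in\mathcal I},$$
and write $\dot\Phi$ for its linear part.

For the analysis, let $\Theta$ be block diagonal with blocks $\mu_s\Theta_s$, $s\in\mathcal I$. Here $\mu_s=\theta$ if $s=t_0>1$, and $\mu_s=1$ otherwise. By (5), $\|\Gamma_{t,s}\|\lesssim\mu_s$ for all $s\in\mathcal I$.

Put $\tilde p_s=\mathrm{sm}(Z\tilde y_s)$. Let $\mathbb Q$ be the law of $x_{<t}$ obtained by drawing $x_{<t_0}$ from $\mathbb P$ and then generating $x_s\sim\tilde p_s$ for $t_0\le s<t$. With $J=I-\mathbf 1\mathbf 1^\top/k$, define for $s\in\mathcal I$
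$$w_s=\prod_{j=t_0}^{s-1}\frac{p_j(x_j)}{\tilde p_j(x_j)},\qquad u^\star_s=1_{\mathcal A'}\,\frac{w_s}{Z}\,J\frac{p_s}{\tilde p_s},$$
where vectors are divided coordinatewise. The weight $w_s$ is the density of $\mathbb P$ with respect to $\mathbb Q$ on $x_{<s}$.

Let $\eta^{\mathcal I}$ be the restriction of $\eta$ to $\mathcal I$. Let $\bar\eta$ be the maximum of $\|\eta_s\|$ over $\max\{1,t_0-1\}\le s\le t$.

**Lemma A.3.** On $\mathcal A'$ the following hold.

(a) $1/2\le w_t\le2$, $\ \|u^\star-\eta^{\mathcal I}\|\lesssim\theta\bar\eta$, and $\|u^\star\|\le1$.

(b) $\|\Theta\Phi(u^\star)\|\lesssim\theta\bar\eta$.

(c) $\|\Delta_t\|\lesssim\|\Theta\dot\Phi\Delta\|$ for every $\Delta$ supported on $\mathcal I$.

*Proof.* (a) Let $\lambda_s=\log(p_s/\tilde p_s)$. Then $J\lambda_s=Z\eta_s$, and $\|\lambda_s\|_\infty\le2Z\|\eta_s\|_\infty\lesssim\theta$ by (8). Since $|\mathcal I|\lesssim1$, it follows that $|w_s-1|\lesssim\theta$.

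The function $a\mapsto e^a-a$ has Lipschitz constant $\lesssim\theta$ on the range of $\lambda_s$. The identity $\|Jv\|^2=\frac1{2k}\sum_{i,j}(v_i-v_j)^2$ therefore gives
$$\|Je^{\lambda_s}-J\lambda_s\|\lesssim\theta\|J\lambda_s\| .$$
Hence $\|u_s^\star-\eta_s\|\lesssim\theta\|\eta_s\|$. With (8), this also gives $\|u^\star\|\le1$.

(b) Since $g_s(y)=0$, Taylor's theorem gives
$$\|g_s(\tilde y)+\partial g_s(\tilde y)\eta\|\lesssim\bar\eta^2\lesssim\theta\bar\eta,\qquad s\in\mathcal I .$$
Replacing $\eta$ by $\eta^{\mathcal I}$ changes this expression only when $s=t_0>1$. In that case the change is $\lesssim\bar\eta$, and the block has weight $\theta$. Thus $\|\Theta\Phi(\eta^{\mathcal I})\|\lesssim\theta\bar\eta$. Now apply (a) and $\|\Theta\dot\Phi\|\lesssim1$.

(c) Define $\xi_s$ as in (4), so that $\xi_s=0$ for $s<t_0$. By (3) and (8),
$$\|\xi_s\|\lesssim\|\partial g_s(\tilde y)\Delta\|+\theta\|\Delta\| .$$
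By (4), $\|\Delta\|\lesssim\sum_{s\in\mathcal I}\|\xi_s\|$. Absorbing the term $\theta\|\Delta\|$ into the left side gives
$$\|\Delta\|\lesssim\sum_{s\in\mathcal I}\|\partial g_s(\tilde y)\Delta\|\lesssim\theta^{-1}\|\Theta\dot\Phi\Delta\| .$$
Using (4) again, now with $\|\Gamma_{t,s}\|\lesssim\mu_s$, we obtain
$$\|\Delta_t\|\lesssim\sum_{s\in\mathcal I}\mu_s\|\xi_s\|\lesssim\|\Theta\dot\Phi\Delta\|+\theta\|\Delta\|\lesssim\|\Theta\dot\Phi\Delta\| .\qquad∎$$

We apply Lemma 4.4 under $\mathbb Q$, which requires an unbiased estimate of $G(X)$.

A *splice at $s\in\mathcal I$* is produced as follows. Draw a real text, keep its prefix $x_{<s}$, and hold out its next token $o$. Then generate $x_s,\dots,x_{t-1}$ from $\tilde p$, independently of $o$ given the prefix. Put
$$\zeta_s=\frac{J\mathbf e_o}{Z\,\tilde p_s(o)} .$$
Given $x_{<s}$, the vector $\zeta_s$ has mean $Z^{-1}J(p_s/\tilde p_s)$ and is independent of the continuation. Changing the law of $x_{<s}$ from $\mathbb P$ to $\mathbb Q$ introduces the factor $w_s$. Since $\dot\Phi_s$ vanishes outside $\mathcal A'$, we get the exact identity
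$$\mathbb E_{\text{splice at }s}\big[(\dot\Phi_s\zeta_s)\Phi_X^\top\big]=\mathbb E_{\mathbb Q}\big[(\dot\Phi_su_s^\star)\Phi_X^\top\big].$$

An unbiased estimate of $G(X)$ is therefore
$$\hat G=\big[\Phi_0\Phi_X^\top+\Phi_X\Phi_0^\top-\Phi_X\Phi_X^\top\big]+\sum_{s\in\mathcal I}\big[(\dot\Phi_s\zeta_s)\Phi_X^\top+\Phi_X(\dot\Phi_s\zeta_s)^\top\big],$$
where the first bracket is evaluated on a draw from $\mathbb Q$ and the $s$-th summand on a splice at $s$. It uses only known functions, and $\|\hat G\|_F\le N^{O(1)}$.

Since $\|\Theta^\top\Theta\|_F\le N^{O(1)}$, we can run the iteration of Lemma A.1 on the positive semidefinite operators in a Frobenius ball of radius $N^{O(1)}$, with $X^\star=\Theta^\top\Theta$. Take $n=N^{O(1)}(\theta\delta)^{-4}$ iterations and define the function $\bar u=\frac1n\sum_iu_{X_i}$ of $x_{<t}$.

By Lemma A.1, Lemma 4.4 and Jensen's inequality, with probability at least $1-\rho$,
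$$\mathbb E_{\mathbb Q}\|\Theta\dot\Phi(\bar u-u^\star)\|^2\le\mathbb E_{\mathbb Q}\|\Theta\Phi(u^\star)\|^2+\theta^2\delta^2 .\tag{9}$$

On $\mathcal A'$, the laws $\mathbb P$ and $\mathbb Q$ agree within a factor of two by Lemma A.3(a). Also $\mathbb E[1_{\mathcal A'}\bar\eta^2]\lesssim\delta^2$ by (I1) and (6). Lemma A.3(b) then shows that the right side of (9) is $\lesssim\theta^2\delta^2$. Parts (c) and (a) give
$$\mathbb E\big[1_{\mathcal A'}\|\bar u_t-\eta_t\|^2\big]\lesssim\theta^2\delta^2 .$$
For large $C_0$, this is at most $\delta^2$. Set $\hat y_t=\mathrm{proj}_{\mathcal Y}(\tilde y_t+\bar u_t)$. Projection does not increase the distance to $y_t$, so
$$\mathbb E\big[1_{\mathcal A'}\|\hat y_t-y_t\|^2\big]\le\delta^2 .\tag{10}$$

**Step 4: certifying the improved predictor.** Repeat Step 2 with $\hat y$ and $\mathcal A'$ in place of $\tilde y$ and $\mathcal A_{t-1}$, using (10) in place of (6). Call the resulting event $\mathcal A_t$. With probability at least $1-4\rho$, properties (I1)–(I3) now hold at $t$.

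**Proof of Theorem 4.2.** All stages succeed with probability at least $1-10T\rho\ge1-\varepsilon$. Output $\hat z_t=Z\hat y_t$, and accept the texts in $\mathcal A_T$. The rejection probability is at most $4T\rho\le\varepsilon$, and Lemma A.2 gives the pointwise bound in part 2.

Since $\mathcal Y$ has diameter at most $2$,
$$\sum_t\mathbb E\|\hat z_t-z_t\|^2\le Z^2T(\delta^2+16T\rho)\le\varepsilon .$$
The inequality $\mathrm{KL}(\mathrm{sm}(z)\|\mathrm{sm}(z'))\le\frac12\|z-z'\|^2$ then bounds the pre-training risk.

Each stage uses $(N/\delta)^{O(K)}=(ND)^{O(K)}$ texts and iterations. Every iterate is supported on the span of the features and their first partial derivatives at the sampled points. The iterates and the acceptance tests can therefore be computed from Gram matrices of this size. Inner products of tensor products factor, and the projection in Step 3 requires one eigendecomposition.

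Finally, evaluating stage $t$ on a prefix uses the earlier stages only on that same prefix. No continuation is simulated at prediction time. The evaluation costs of the stages therefore add, and both training and evaluation take time $(ND)^{O(K)}$. ∎

### A.2 Proofs for Section 4.2

The true downstream logits are $Mz_T$, where $M=\beta^\top(\alpha\alpha^\top)^{-1}\alpha$ and $\|M\|_F\le N^2$. Put $\tau=\varepsilon/(5N^2)$ and apply Theorem 4.2 with accuracy $\tau^2$. This increases $N$ polynomially and leaves $B$ and $D$ unchanged.

Let $\Sigma=\mathbb E[\hat z_T\hat z_T^\top]$. Since $z_T$ lies in an $r$-dimensional subspace, $\lambda_{r+1}(\Sigma)\le\tau^2$. With $N^{O(1)}$ further texts, the empirical second moment satisfies $\|\hat\Sigma-\Sigma\|\le\tau^2$ with probability at least $1-\varepsilon/2$.

Let the columns of $U$ be the top $r$ eigenvectors of $\hat\Sigma$, and define
$$\Lambda=U^\top\hat\Sigma U+\tau^2I,\qquad \hat h=\Lambda^{-1/2}U^\top\hat z_T .$$
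Then $\mathbb E\|\hat h\|^2\le r$ and $\|(I-UU^\top)\Sigma(I-UU^\top)\|\le3\tau^2$.

The linear classifier $V=MU\Lambda^{1/2}$ has $V\hat h=MUU^\top\hat z_T$. Hence
$$\big(\mathbb E\|V\hat h-Mz_T\|^2\big)^{1/2}\le(1+\sqrt3)\,\tau\|M\|_F\le3\tau\|M\|_F ,$$
and its excess cross-entropy is at most $\varepsilon$. Moreover, $\Lambda\preceq U^\top\Sigma U+2\tau^2I$ gives
$$\|V\|_F\le\big(\mathbb E\|V\hat h\|^2\big)^{1/2}+\sqrt2\,\tau\|M\|_F\le c_3+5\tau\|M\|_F\le c_3+1 .$$

Stochastic gradients of the downstream loss have expected squared norm at most $2\mathbb E\|\hat h\|^2\le2r$. Run SGD from zero with step size $(c_3+1)/\sqrt{2rm}$. The telescoping argument of Lemma A.1, taken in expectation, shows that the average iterate has expected loss at most $(c_3+1)\sqrt{2r/m}$ above that of $V$. ∎

### A.3 Proofs for Section 4.4

For $a$ in the unit ball of $\mathbb R^p$, define
$$\phi(a)=(2^{-j}a^{\otimes j})_{j\ge0},\qquad \langle\phi(a),\phi(a')\rangle=\big(1-\langle a,a'\rangle/4\big)^{-1}.$$
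The first coordinate of $\phi$ is $1$, its norm is at most $2$, and its first two derivatives have norm at most $4$. The same holds for its truncation $\phi_{\le\ell}$ to degrees at most $\ell$. The truncation has at most $(p+1)^\ell$ coordinates and lies within $2^{-\ell}$ of $\phi$. Consequently, $\phi$ and averages of its values have approximate dimension
$$D(\gamma)\le(p+1)^{\lceil\log_2(1/\gamma)\rceil}.\tag{11}$$

*Part 1.* Use $\psi_t=\phi_{\le\ell}(a)$ with
$$a=(v_1,\dots,v_{t-1},\mathbf e_{x_1},\dots,\mathbf e_{x_{t-1}},\omega)/\sqrt{2T} .$$
Since $\|H\|\le N^2$, substituting $h_s=Hv_s$ in $F_t$ gives a polynomial in $a$ with coefficient norm $N^{O(\ell)}$. Take all denominators equal to $1$. Theorems 4.2 and 4.3 apply with $K=1$ and $B,D=N^{O(\ell)}$.

*Part 2.* Write $\sigma=\sigma_1/\sigma_2$ for polynomials of degree at most $\ell$, scaled so that $\sigma_2\ge1$ on $\mathbb R$. Use $\psi_t=\phi_{\le\ell}(a)$ with $a=(v_{t-1},\omega,1)/2$ and $v_0=0$.

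Each pre-activation is a linear form in $a$ of norm at most $2\kappa L\le2L^2$. Composing it with $\sigma_1$ or $\sigma_2$ gives a polynomial of coefficient norm $O_{\sigma,L}(1)$. The theorems apply with $K=O_{\sigma,L}(1)$ and $B,D=N^{O_{\sigma,L}(1)}$. ∎

### A.4 Proofs for Section 4.5

**Proof of Theorem 4.7.** Use $\psi_t=\phi(a)$ with $a=(v_{t-1},\omega,1)/2$. After substituting $h_{t-1}=Hv_{t-1}$, we have $W\bar h_{t-1}=Ma$ for a matrix with $\|M\|\le2L\bar S$. Its rows $m_i$ satisfy $R\|m_i\|\le2L^2$. Neuron $i$ equals
$$\frac{R^{-1}\sinh(R\,m_i^\top a)}{\cosh(R\,m_i^\top a)} .$$
The denominator is at least $1$. By its Taylor series, it equals $\langle q_i,\phi(a)\rangle$ with $\|q_i\|\le e^{4L^2}$.

For the numerator we need a bound independent of the width. For any matrix $Y$ and any vectors $n_i$,
$$\sum_i(m_i^\top Yn_i)^2\le\max_i\|n_i\|^2\,\|M\|^2\,\|Y\|_F^2 .$$
The operator with rows $R^{j-1}m_i^{\otimes j}$ therefore has norm at most $\|M\|(2L^2)^{j-1}$. Summing the Taylor series of $\sinh$ gives $\|A\|\le2\|M\|e^{4L^2}$.

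The model is recurrent, so Assumption 4.1 holds with $K=e^{4L^2}$ and $B=O_L(\bar S)$. By (11), we may take $D=(k+d)^{O_L(\log\bar S)}$. ∎

**Proof of Theorem 4.8.** Use
$$\psi_t=\frac1t\sum_{s=0}^{t-1}\phi(a_s),\qquad a_s=(v_{t-1},v_s,\omega,1)/2 .$$
For a power series $P(a)=\sum_j\langle P_j,a^{\otimes j}\rangle$, let $|P|_*=\sum_j2^j\|P_j\|_F$. This quantity is subadditive and submultiplicative. The average $\frac1t\sum_sP(a_s)$ is a linear functional of $\psi_t$ with norm at most $|P|_*$.

The attention score is a quadratic form $\varsigma(a_s)$ with $|\varsigma|_*\le16L^3$ and $|\varsigma(a_s)|\le L^3$. Take
$$\frac1t\sum_s\exp\big(L^3+\varsigma(a_s)\big)$$
as the denominator of every neuron. It is at least $1$ and has coefficient norm at most $K=e^{17L^3}$.

The numerator of neuron $i$ is then the average over $s$ of
$$\exp\big(L^3+\varsigma(a_s)\big)\,\big(W_0\bar h_{t-1}+W_2\mathrm{GELU}(W_1\bar h_{t-1})+W_4h_s\big)_i .$$
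Each argument of GELU is a linear form with $|\cdot|_*\le4L^2$. Since GELU is an entire function, each GELU unit has $|\cdot|_*=O_L(1)$. It follows that $\|A\|\le\|A\|_F\le N^{O_L(1)}$.

Assumption 4.1 holds with $B=N^{O_L(1)}\ge T$, and (11) gives $D=N^{O_L(\log(k+d))}$. ∎

### A.5 Proofs for Section 4.6

Identify the four tokens with pairs $(b,c)\in\{\pm1\}^2$, and give the token $(b,c)$ the class vector $(\lambda c,b)$. Then $\alpha\alpha^\top=\mathrm{diag}(4\lambda^2,4)$. There is no prompt.

For $\mathcal J\subseteq[T-1]$, let $s_t=b_t$ if $t\in\mathcal J$ and $s_t=1$ otherwise. Define
$$h_{1,1}=\tanh\big(\tfrac12\ln3\big)=\tfrac12,\qquad h_{t+1,1}=\tanh\big((\ln3)\,s_th_{t,1}\big).$$
The second neuron is zero for $t<T$ and has the same weights as the first at $t=T$. By induction,
$$h_{t,1}=\tfrac12\prod_{j\in\mathcal J,\,j<t}b_j .$$
Each one-step derivative of the first neuron has magnitude $\frac34\ln3<0.825$. Hence $S\le1+\sqrt2\cdot0.825/0.175<8$.

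Call the resulting distribution $\mathbb P_\lambda$. For every $\lambda$, the bits $b_1,\dots,b_{T-1}$ are uniform, and $b_T$ equals $\chi=\prod_{j\in\mathcal J}b_j$ flipped with probability $1/(1+e)$. Let the downstream label be $b_T$, whose logits are $\pm h_{T,2}$. Hoeffding's inequality and a union bound over the $2^{T-1}$ parities prove part 1.

Under $\mathbb P_0$, the bits $c_t$ are uniform and independent of the bits $b_t$. Thus LPN examples can be converted into samples from $\mathbb P_0$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0^{\otimes n}\,\|\,\mathbb P_\lambda^{\otimes n})=nT\log\cosh(\lambda/2)\le nT\tilde\nu/32 .$$
Pinsker's inequality bounds the total variation distance by $1/8$. The same bound holds for a single text.

Run the assumed algorithm on the converted examples. With probability at least $2/3-1/8>1/2$, its output has risk at most $1/200$ under $\mathbb P_\lambda$.

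Let $\hat\chi(x_{<T})$ be the value of $b_T$ that this output considers more likely. On a prefix where $\hat\chi\ne\chi$, the conditional KL divergence is at least
$$2\Big(\frac e{1+e}-\frac12\Big)^2>\frac1{10}.$$
So $\hat\chi$ errs with probability at most $1/20$ under $\mathbb P_\lambda$, and with probability less than $1/5$ under $\mathbb P_0$.

To decide whether $j\in\mathcal J$, evaluate $\hat\chi$ on a uniform prefix and on the same prefix with $b_j$ flipped. With probability at least $3/5$ both values are correct, and then they differ exactly when $j\in\mathcal J$. Majority votes over $O(\log T)$ repetitions recover $\mathcal J$ with constant probability, which solves LPN. ∎
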